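# Positive Linear Satisfiability Cannot Be Solved in One Shot

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural layers that enforce positive linear constraints do so by iterating. This paper asks whether the iterations can be avoided. We prove unconditionally that they cannot, both for Boolean circuits of unbounded fan-in and for real-valued networks with bounded weights. For a system of size $N$, telling a satisfiable right-hand side from one that must be violated by a constant, or even polylogarithmic, factor takes depth $(\log N)^{1-o(1)}$ at quasi-polynomial size. At depth $D$, no factor below $N^{1/(D\log\log N)^{1+o(1)}}$ is achievable, even with unlimited preprocessing of the constraint matrix. The main tool is a gap amplification theorem for packing constraints that can be applied recursively. It lets a packing program of almost polynomial size detect correlation under the Hadamard transform. We apply the bounds to i) unrolled Sinkhorn layers and Transformers; ii) parallel approximation of set cover, where constant depth does achieve every factor $N^\delta$.

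## 1 Introduction

It is not known how much depth a network needs in order to respect linear constraints. Wang et al. (2023) set the goal of solving constrained problems in one shot, and proposed the LinSAT layer for *positive* linear constraints

$$\mathbf A\mathbf x\le \mathbf b,\qquad \mathbf C\mathbf x\ge \mathbf d,\qquad \mathbf E\mathbf x=\mathbf f,\qquad \mathbf x\in[0,1]^l, \tag{1}$$

in which all data are non-negative. That layer unrolls Sinkhorn iterations, so the sequential work has moved inside it. The question is whether another layer, designed or learned, could do the same job in a few steps.

If the constraints are fixed and any feasible output will do, the answer is trivially yes. Two cases remain: i) the right-hand side is part of the input; ii) the constraints are fixed and the output must nearly maximize the input scores. This paper treats both.

There are reasons to hope for a shallow solution. Positive linear programs can be approximated in polylogarithmic depth (Luby & Nisan, 1993). Approximate counting takes constant depth (Stockmeyer, 1983; Ajtai & Ben-Or, 1984), so the usual reduction from majority says nothing about constant factors. Additive approximation of zero-sum games also takes constant depth at quasi-polynomial size, by enumerating sparse strategies (Lipton & Young, 1994). As Table 1 shows, existing lower bounds either rest on conjectures or restrict access to the instance.

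**Table 1.** Lower bounds for positive linear programs.

| Paper | Model | Accuracy | Unconditional? |
|---|---|---|---|
| Trevisan & Xhafa (1998) | parallel time | exact | No |
| Kyng et al. (2020) | total work | $1+1/\mathrm{poly}(N)$ | No |
| Kuhn et al. (2016) | local message passing | constant and larger factors | Yes |
| Diakonikolas & Kornowski (2026) | oracle queries | $1+\epsilon$ | Yes |
| This paper | circuits and networks that see the whole input | up to $N^{1/(\log\log N)^{1+o(1)}}$ | Yes |

Our proof draws on the oracle separation of quantum computation from the polynomial hierarchy (Aaronson, 2010; Raz & Tal, 2019). Shallow computation cannot tell whether one vector is correlated with the Hadamard transform of another. We show that a crude approximation to a packing program can, although its coefficients are non-negative and the transform depends on cancellation. **The contributions of this paper are:**

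1\) We prove a tradeoff between depth and constraint violation (Theorem 3.2). To our knowledge, it gives the first unconditional superconstant lower bound on the circuit depth needed to approximate the value of a positive linear program within a constant factor.

2\) We prove a gap amplification theorem that preserves the input and output variables of a packing system (Theorem 3.5). Unlike a plain tensor power, it can be alternated with composition.

3\) We derive lower bounds for satisfiability layers and for set cover. For set cover, we locate the best factor achievable in constant depth up to $(\log\log N)^{1+o(1)}$ in the exponent.

## 2 Related Work

**Satisfiability Layers** include differentiable solvers (Amos & Kolter, 2017), LinSAT, and its successor GLinSAT (Zeng et al., 2024). All of them iterate. RAYEN (Tordesillas et al., 2023) is not iterative, but it needs a known interior point and does not optimize the scores. Epasto et al. (2020) study the tradeoff between accuracy and smoothness on the simplex.

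**Approximate Solvers for Positive Linear Programming** run in polylogarithmic depth at constant accuracy (Luby & Nisan, 1993; Young, 2001; Mahoney et al., 2016). Diakonikolas & Kornowski (2026) recently reduced the dependence on accuracy to $1/\epsilon$ for packing and covering. Kuhn & Wattenhofer (2005) trade accuracy for rounds, and our upper bound is a circuit implementation of their method.

**Lower Bounds from Forrelation.** The Hadamard correlation problem is due to Aaronson (2010), and its hardness for circuits to Raz & Tal (2019). Our Lemma 3.7 follows the Gaussian versions of their argument by Wu (2020) and Bansal & Sinha (2021), with a restriction identity from Chattopadhyay et al. (2019). The new step is the reduction to positive constraints.

**Gap Amplification.** Multiplicativity of fractional covers under products is classical (Lovász, 1975). Our construction adds conditioning in the style of Sherali & Adams (1990). Its repeated use is inspired by Dinur (2007), whose framework Fleming & Yoshida (2024) adapted to sensitivity bounds for integral problems. Two-prover no-signaling games reduce to positive programs (Ito, 2010) and capture PSPACE (Ito et al., 2009), which is conditional evidence of hardness. Together with Aiello et al. (1990), they may offer another route to a qualitative form of our circuit bound.

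## 3 Methodology

Sec. 3.1 defines the problem and the models, and Sec. 3.2 states the lower bound. Sec. 3.3 develops gap amplification. Sec. 3.4 encodes the Hadamard transform and proves the lower bound. We write $\log$ for the logarithm to base 2.

### 3.1 Preliminaries: Gap Satisfiability and Shallow Models

A special case of (1) suffices. Fix a non-negative matrix $\mathbf C$ and a budget $b>0$. The *size* of a system is its number of rows plus its number of variables. For a demand vector $\mathbf d\ge0$, let

$$\mathrm{cov}(\mathbf d)=\min\{\mathbf 1^\top\mathbf x:\ \mathbf C\mathbf x\ge\mathbf d,\ \mathbf x\ge 0\}.$$

The **$\alpha$-gap problem** is to accept $\mathbf d$ if $\mathrm{cov}(\mathbf d)\le b$ and reject it if $\mathrm{cov}(\mathbf d)>\alpha b$. The box in (1) can be made redundant by rescaling $\mathbf x$. A solver may depend arbitrarily on $\mathbf C$ and $b$.

A **circuit** has AND and OR gates of unbounded fan-in, with negations at the inputs. Its size is its number of gates.

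A **$B$-bounded network**, for $B\ge2$, is a directed acyclic graph of real-valued gates of three kinds:

- affine maps $w_0+\sum_i w_ih_i$ with $\sum_{i\ge1}|w_i|\le B$ and any bias $w_0$;
- $\max_i h_i$ and $\mathrm{LSE}_i(h_i)=\ln\sum_i e^{h_i}$, of any fan-in;
- any function of at most two inputs that is $B$-Lipschitz in the maximum norm.

Its size is its number of wires. It receives $\ln\mathbf d$, accepts by outputting at least $2/3$, and rejects by outputting at most $1/3$.

**Theorem 3.1** (Tal, 2017). *There is a constant $\kappa_0$ such that every $f:\{\pm1\}^m\to\{\pm1\}$ computed by a circuit of depth at most $D$ and size at most $S$, $S\ge2$, has Fourier coefficients satisfying $\sum_{i<j}|\hat f(\{i,j\})|\le(\kappa_0\log S)^{2(D-1)}$.*

### 3.2 The Tradeoff Between Depth and Violation

**Theorem 3.2** (Depth Lower Bound). *There are constants $\kappa,t_0>0$ with the following property. Let $\alpha\ge2$ and $t=\log N/\log\alpha\ge t_0$, and put $T_*=t\cdot2^{-10\sqrt{\log t}}$.*

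*(i) There is a system of size at most $N$ with a 0/1 matrix such that every circuit of depth $D\ge1$ and size $S$ solving its $\alpha$-gap problem on 0/1 demands satisfies*

$$D\,\log\log(S+N)\ge\kappa T_*.$$

*(ii) There is a system of size at most $N$ such that every $B$-bounded network of depth $D\ge1$ and size $S$ solving its $\alpha$-gap problem on positive demands satisfies*

$$D\log B+\log\log(S+N)\ge\kappa T_*.$$

Since $T_*=t^{1-o(1)}$, substitution gives the following.

**Corollary 3.3.** *Let $S\le2^{\mathrm{polylog}\,N}$ and $B\le\mathrm{polylog}\,N$. In both models, any factor $\alpha\le2^{(\log N)^{o(1)}}$ requires depth $(\log N)^{1-o(1)}$. Depth $D$ can achieve only factors $\alpha\ge N^{1/(D\log\log N)^{1+o(1)}}$.*

Every function in $\mathrm{NC}^1$ has polynomial-size circuits of depth $O(\log N/\log\log N)$ (Chandra et al., 1984). Raising the exponent $1$ in the circuit bound would therefore separate $\mathrm P$ from $\mathrm{NC}^1$.

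### 3.3 Gap Amplification with a Fixed Interface

A *packing system* consists of constraints $z\ge0$ and $a_r\cdot z\le1$, with rows $a_r\ge0$. We identify tensors with multilinear forms.

**Lemma 3.4.** *Let $g\ge0$ satisfy $g\cdot z\le V$ for all feasible $z$. If $Y\ge0$ has order $k$ and $Y(a_{r_1},\dots,a_{r_k})\le\beta$ for all choices of rows, then $Y(g,\dots,g)\le\beta V^k$.*

*Proof.* By duality, $g\le\sum_r y_ra_r$ for some $y\ge0$ with $\sum_ry_r\le V$. Substitute this in every slot. ∎

A **gadget** is a packing system with row weights $\omega_r\ge0$ and a set $I$ of *ports*. Port $i$ consists of two variables and the row $z_{i+}+z_{i-}\le1$. It carries the *signal* $z_{i+}-z_{i-}$. The *cost* of the gadget is $\sum_r\omega_r$. For $p,s\in[-1,1]^I$ define

$$\mathrm{def}(z)=\sum_r\omega_r(1-a_r\cdot z),\qquad \varphi_p\cdot z=\frac1{|I|}\sum_{i\in I}p_i(z_{i+}-z_{i-}),$$

$$\mathrm{pen}(s)=\min\{\mathrm{def}(z):\ z\text{ feasible},\ z_{i\pm}=(1\pm s_i)/2\},$$

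$$\mathrm{leak}(p)=\sup_{z\text{ feasible}}\big(|\varphi_p\cdot z|-\mathrm{def}(z)\big)_+\le1.$$

We require $\mathrm{pen}$ to be finite everywhere. A small $\mathrm{pen}(s)$ means that the gadget allows the signal $s$. A small $\mathrm{leak}(p)$ means that it charges for violating the equation $\varphi_p\cdot z=0$. The lower the cost, the larger this charge is relative to the total weight.

**Normalization.** Given $\Lambda\ge\mathrm{cost}+1$, add $1/|I|$ to the weight of one port row for each port. Add a fresh variable $h$ and the row $h\le1$, weighted so that the cost becomes $\Lambda$. Put $c=\Lambda^{-1}\sum_r\omega_ra_r$ and delete the variables with $c_j=0$. This leaves $\mathrm{pen}$ unchanged, does not increase $\mathrm{leak}$, and adds at most 2 to the size. Afterwards

$$c\cdot z=1-\mathrm{def}(z)/\Lambda,\qquad |\varphi_p|\le\Lambda c\ \text{ entrywise}. \tag{2}$$

**Theorem 3.5** (Amplification). *Let $k\ge1$ be an integer and $M\ge4$. Every gadget of size at most $M$ and cost at most $8k-1$ yields a gadget with the same port set, size at most $M^{5k}$, cost at most $42$, and*

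$$\mathrm{pen}'(s)\le7\,\mathrm{pen}(s),\qquad \mathrm{leak}'(p)\le4\,\mathrm{leak}(p)+2^{-k}\qquad\text{for all }s,p.$$

The proof is in Appendix A. A tensor power controls $(c\pm\varphi_p/\Lambda)^{\otimes k}$, whose linear term is the one we want. The higher terms involve products of port variables and would obstruct composition. We therefore also impose the tensor constraints conditionally on every short list of port variables. Each higher term is then a linear term of a conditional system, and the resulting inequalities form a contraction.

### 3.4 Encoding the Hadamard Transform by Packing Constraints

Let $n=2^T$, and let $H$ be the orthogonal Hadamard matrix, $H_{ij}=n^{-1/2}(-1)^{i\cdot j}$ for $i,j\in\{0,1\}^T$. Write $[\cdot]$ for entrywise clipping to $[-1,1]$, and $\mathrm{avg}$ for the mean of the entries of a vector. For $u\sim\mathcal N(0,\sigma^2I_n)$ put

$$s^\pm(u)=([u],\pm[Hu]),\qquad p^\pm=\tfrac12s^\pm(u).$$

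**Theorem 3.6** (Hadamard Program). *Let $\ell$ be a large integer, $T=2^{\ell^2}$ and $\sigma=1/(4\ell)$. There are a packing system of size $M\le n^{2^{6\ell}}+2$, objective coefficients $g_j(p)=1+\theta_jp_{i(j)}$ with $|\theta_j|\le\frac12$, and a number $V_0\in[1,2]$ with the following property. Let $V(p)=\max_zg(p)\cdot z$. With probability $1-o(1)$ over $u$, as $\ell\to\infty$, every $p\in[-1,1]^{2n}$ satisfies*

$$\mathrm{avg}|p-p^-|\le\sigma^2/50\ \Longrightarrow\ V(p)\le V_0,$$

$$\mathrm{avg}|p-p^+|\le\sigma^2/50\ \Longrightarrow\ V(p)>(1+\sigma^2/344)\,V_0.$$

Appendix B proves this by building the fast Hadamard transform recursively and applying Theorem 3.5 at every level. Without amplification the gap would be about $1/T$, and $T_*$ would drop to about $\sqrt t$.

We need two further lemmas, proved in Appendices C and D.

**Lemma 3.7.** *Let $\sigma\le1/2$.*

*(a) A $B$-bounded network $f$ of depth $D$ and size $S$ satisfies*

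$$|\mathbb Ef(p^+)-\mathbb Ef(p^-)|\le\tfrac1{50}+400B^{3D}(B^2+\ln S)/\sqrt n.$$

*(b) Given $p$, draw independent $\pm1$ bits, $J$ of mean $p_i$ for each $i$. For a circuit of depth $D$ and size $S$ on these bits, the expected outputs under $p^+$ and $p^-$ differ by at most $4(\kappa_0\log S)^{2(D-1)}/\sqrt n$.*

**Lemma 3.8.** *Consider a system of size at most an integer $N_0$, with budget $b\in[1,N_0]$ and demands in $[2^{-K},2^K]$, where $2K+1\le N_0$. Its $5\alpha$-gap problem reduces to the $\alpha$-gap problem of a 0/1 system of size at most $8N_0^4$. Each new demand is a 0/1 function of a single old demand.*

*Proof of Theorem 3.2.* Let $\ell$ be the largest integer with $2^{\ell^2+7\ell}\le t$. For large $t$ we have $T=2^{\ell^2}>t\,2^{-9\ell-8}\ge T_*$. Let $A$ be the matrix of Theorem 3.6. Let $K$ be the least integer with $(1+\sigma^2/344)^K\ge5\alpha$, so that $K=O(\ell^2\log\alpha)$. Set

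$$\mathbf C=(A^{\otimes K})^\top,\qquad \mathbf d(p)=g(p)^{\otimes K},\qquad b=V_0^K.$$

The size is at most $N_0=M^K$, and $\log N_0=O(\ell^22^{-\ell}\log N)\le\frac1{10}\log N$.

By duality, $\mathrm{cov}(\mathbf d(p))$ is the value of the tensor power of the packing program. By Lemma 3.4 and the product solution, this value is $V(p)^K$. Hence, with probability $1-o(1)$, the $5\alpha$-gap problem accepts $\mathbf d(p)$ for all $p$ near $p^-$ and rejects it for all $p$ near $p^+$.

(i) Use the system of Lemma 3.8. Draw $J=\ell^5$ bits per coordinate as in Lemma 3.7(b), and let $p$ list their averages. Then $\mathbb E\,\mathrm{avg}|p-p^\pm|\le J^{-1/2}=o(\sigma^2)$. By Markov's inequality, a solver identifies the sign with probability at least $0.99$.

Each 0/1 demand depends on at most $KJ\le\log N$ bits, so it has a depth-two circuit with at most $N+1$ gates. Lemma 3.7(b) now gives

$$2^{T/2}\le4\big(\kappa_0\log(S+2N^2)\big)^{2(D+1)}.$$

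Taking logarithms proves (i).

(ii) Each entry of $\ln\mathbf d(p)$ is a sum of $K$ terms $\ln(1+\theta_jp_{i(j)})$, each 1-Lipschitz on $[-1,1]$. Compute the sum by an average followed by $\lceil\log_BK\rceil$ scalings. Then apply the solver and clip its output to $[0,1]$.

The resulting network has depth at most $D+4+\log_BK$ and size at most $S+N^2$. Its expectations under $p^+$ and $p^-$ differ by at least $0.3$. Lemma 3.7(a) gives

$$2^{T/2}=O\big(B^{3D+14}K^3\ln(S+N^2)\big).$$

Since $K\le\log N$, taking logarithms proves (ii). ∎

## 4 Case Study I: Sinkhorn Layers and Transformers

### 4.1 Problem Background

In logarithmic coordinates, a row normalization of LinSAT with fixed marginals reads

$$\ln\Gamma_{ij}\leftarrow\ln\Gamma_{ij}+\ln v_i-\mathrm{LSE}_{j'}(\ln\Gamma_{ij'}+\ln u_{j'}).$$

This is a 2-bounded network of depth three. Column normalization, parallel updates, momentum and bounded learned step sizes also fit the model.

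Softmax attention with logits $s_j$ and values $|v_j|\le B$ equals

$$\exp\big(\mathrm{LSE}_j(s_j+\ln(v_j+2B))-\mathrm{LSE}_j(s_j)\big)-2B,$$

where $\ln$ and $\exp$ are applied on bounded ranges. So a Transformer layer with polylogarithmic dimension, weights and activations is a $\mathrm{polylog}(N)$-bounded network of constant depth, for any number of tokens. Normalization layers are covered when their stabilizing constant is at least $1/\mathrm{polylog}\,N$.

### 4.2 Constraint Formulation

A layer reads $\ln\mathbf d$ and outputs the logarithm of its solution. For $\beta\ge1$ we consider the two cases from Sec. 1.

**1) Demands as input.** Whenever $\mathrm{cov}(\mathbf d)\le b$, the output satisfies $\mathbf C\mathbf x\ge\mathbf d/\beta$ and $\mathbf 1^\top\mathbf x\le\beta b$.

**2) Scores as input.** The constraints $\mathbf C^\top\mathbf z\le\mathbf 1$ are fixed. The output violates them by at most a factor $\beta$, and $\mathbf d^\top\mathbf z$ is at least $1/\beta$ times the optimum.

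### 4.3 Results

**Corollary 4.1.** *With $\alpha=3\beta^2$ and a smaller $\kappa$, the bound of Theorem 3.2(ii) holds for both kinds of layer.*

*Proof.* In case 1, append gates computing

$$F=\max_j\big(\ln d_j-\ln(\mathbf C\mathbf x)_j\big)+\ln\mathbf 1^\top\mathbf x.$$

Rescaling $\mathbf x$ shows that $F\ge\ln\mathrm{cov}(\mathbf d)$ on every input. On satisfiable inputs, $F\le\ln(\beta^2b)$.

In case 2, compute $F=\ln\mathbf d^\top\mathbf z$. By duality it is within $\ln\beta$ of $\ln\mathrm{cov}(\mathbf d)$.

In both cases $F$ separates the two sides of the gap problem by $\ln3$. It takes $O(1)$ extra depth and $O(N^2)$ extra wires. ∎

Thus such a layer of quasi-polynomial size, with $B\le\mathrm{polylog}\,N$, needs $(\log N)^{1-o(1)}$ steps to come within a polylogarithmic factor, however it is trained.

## 5 Case Study II: Parallel Approximation of Set Cover

### 5.1 Problem Background

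For 0/1 data, $\mathrm{cov}(\mathbf d)$ is the fractional cover number of the demanded elements. The minimum size of an integral cover is within a factor $1+\ln N$ of it (Lovász, 1975). Polylogarithmic approximation is therefore possible in polynomial time, and NP-hardness does not address it.

### 5.2 Results

Apply Theorem 3.2(i) with the gap enlarged by $1+\ln N$. Together with the simulation of CRCW PRAMs by circuits (Stockmeyer & Vishkin, 1984), this gives the following.

**Corollary 5.1.** *Estimating the minimum size of a set cover within a polylogarithmic factor requires depth $(\log N)^{1-o(1)}$ for circuits of quasi-polynomial size. It requires the same time on a Stockmeyer–Vishkin CRCW PRAM with polynomially many processors.*

In the other direction, Appendix E adapts Kuhn & Wattenhofer (2005).

**Theorem 5.2.** *For large $N$ and $\log^5N\le\alpha\le N$, the $\alpha$-gap problem with 0/1 matrix and demands has circuits of polynomial size and depth $O(t^2)$, where $t=\log N/\log\alpha$.*

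So for every fixed $\delta>0$, constant depth and polynomial size achieve the factor $N^\delta$, but not the factor $N^{1/(\log\log N)^{1+\delta}}$.

## 6 Conclusion and Outlook

We have shown that positive linear satisfiability needs nearly logarithmic depth, and that at constant depth the violation must be nearly polynomial. The bounds are asymptotic and concern worst-case systems. They do not cover exact threshold gates or unrestricted weights. Two questions remain open: whether the true depth grows like $t$ or like $t^2$, and whether a similar bound holds for the matching constraints of the classic Sinkhorn algorithm.

## References

- Aaronson, S. BQP and the polynomial hierarchy. STOC, 2010.
- Aiello, W., Goldwasser, S., Håstad, J. On the power of interaction. *Combinatorica*, 1990.
- Ajtai, M., Ben-Or, M. A theorem on probabilistic constant depth computations. STOC, 1984.
- Amos, B., Kolter, J. Z. OptNet: Differentiable optimization as a layer in neural networks. ICML, 2017.
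- Bansal, N., Sinha, M. $k$-Forrelation optimally separates quantum and classical query complexity. STOC, 2021.
- Chandra, A., Stockmeyer, L., Vishkin, U. Constant depth reducibility. *SIAM J. Comput.*, 1984.
- Chattopadhyay, E., Hatami, P., Lovett, S., Tal, A. Pseudorandom generators from the second Fourier level and applications to AC0 with parity gates. ITCS, 2019.
- Diakonikolas, J., Kornowski, G. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
- Dinur, I. The PCP theorem by gap amplification. *J. ACM*, 2007.
- Epasto, A., Mahdian, M., Mirrokni, V., Zampetakis, M. Optimal approximation–smoothness tradeoffs for soft-max functions. NeurIPS, 2020.
- Fleming, N., Yoshida, Y. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744, 2024.
- Ito, T. Polynomial-space approximation of no-signaling provers. ICALP, 2010.
- Ito, T., Kobayashi, H., Matsumoto, K. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. CCC, 2009.
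- Kuhn, F., Moscibroda, T., Wattenhofer, R. Local computation: Lower and upper bounds. *J. ACM*, 2016.
- Kuhn, F., Wattenhofer, R. Constant-time distributed dominating set approximation. *Distributed Computing*, 2005.
- Kyng, R., Wang, D., Zhang, P. Packing LPs are hard to solve accurately, assuming linear equations are hard. SODA, 2020.
- Lipton, R., Young, N. Simple strategies for large zero-sum games with applications to complexity theory. STOC, 1994.
- Lovász, L. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 1975.
- Luby, M., Nisan, N. A parallel approximation algorithm for positive linear programming. STOC, 1993.
- Mahoney, M., Rao, S., Wang, D., Zhang, P. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. ICALP, 2016.
- Raz, R., Tal, A. Oracle separation of BQP and PH. STOC, 2019.
- Sherali, H., Adams, W. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.
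- Stockmeyer, L. The complexity of approximate counting. STOC, 1983.
- Stockmeyer, L., Vishkin, U. Simulation of parallel random access machines by circuits. *SIAM J. Comput.*, 1984.
- Tal, A. Tight bounds on the Fourier spectrum of AC0. CCC, 2017.
- Tordesillas, J., How, J., Hutter, M. RAYEN: Imposition of hard convex constraints on neural networks. arXiv:2307.08336, 2023.
- Trevisan, L., Xhafa, F. The parallel complexity of positive linear programming. *Parallel Processing Letters*, 1998.
- Wang, R., Zhang, Y., Guo, Z., Chen, T., Yang, X., Yan, J. LinSATNet: The positive linear satisfiability neural networks. ICML, 2023. arXiv:2407.13917.
- Wu, X. A stochastic calculus approach to the oracle separation of BQP and PH. Preprint, 2020.
- Young, N. Sequential and parallel algorithms for mixed packing and covering. FOCS, 2001.
- Zeng, H., et al. GLinSAT: The general linear satisfiability neural network layer by accelerated gradient descent. NeurIPS, 2024.

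## Appendix A. Proof of Theorem 3.5

**Construction.** Normalize with $\Lambda=8k$, and add the redundant row $c$ with weight zero. The size is now at most $M'=M+3\le M^{3/2}$. Let $W=I\times\{+,-\}$ index the old port variables. The new variables are:

- the entries of a symmetric tensor $Z\ge0$ of order $2k$ over the old variables, one variable per multiset;
- $h_w$ for every word $w\in W^q$ with $0\le q\le k$;
- new port variables $x_w$ for $w\in W$.

For $w\in W^q$ and $q+j\le2k$, write

$$Z[w;f_1,\dots,f_j]=Z(e_{w_1},\dots,e_{w_q},f_1,\dots,f_j,c,\dots,c),$$

where $e_{w_i}$ is a coordinate vector. We write $f^j$ for $j$ copies of $f$, and $\nu_w$ for the value when $j=0$. Besides the new port rows, impose

$$Z[w;a_{r_1},\dots,a_{r_k}]+h_w\le1\qquad(|w|\le k,\text{ all rows }r_1,\dots,r_k), \tag{3}$$

$$x_w+h_w\le1\qquad(w\in W). \tag{4}$$

All coefficients are non-negative. When every row in (3) is $c$, its slack is $\xi_w=1-\nu_w-h_w$. Give this constraint weight $20(4|I|)^{-|w|}$. Give (4) weight $1/|I|$, and call its slack $\xi'_w$. All other weights are zero. Thus

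$$\mathrm{def}'=20\sum_{q=0}^kX_q+\frac1{|I|}\sum_{w\in W}\xi'_w,\qquad X_q=(4|I|)^{-q}\sum_{w\in W^q}\xi_w. \tag{5}$$

The cost is at most $20\sum_q2^{-q}+2\le42$. The size is at most $8M'^{\,2k}\le M^{5k}$.

**Penalty.** Let $z$ attain $\mathrm{pen}(s)$, and put $z_w=\prod_iz_{w_i}\in[0,1]$. Take $Z=z^{\otimes2k}$, $h_w=1-z_w$ and $x_w=z_w$. Then (3) holds and (4) is tight. By (2),

$$\xi_w=z_w\big(1-(c\cdot z)^{2k-|w|}\big)\le z_w\,\mathrm{pen}(s)/4.$$

Since $\sum_{w\in W^q}z_w=|I|^q$, we get $\mathrm{def}'\le5\sum_q4^{-q}\,\mathrm{pen}(s)\le7\,\mathrm{pen}(s)$.

**Leak.** Fix a feasible $(Z,h,x)$, and write $\varphi=\varphi_p$ and $\delta=\mathrm{leak}(p)\le1$. By (2), the vectors $c\pm\varphi/\Lambda$ are non-negative and have value at most $1+\delta/\Lambda$ on the old system. Apply Lemma 3.4 to (3) with $\beta=1-h_w=\nu_w+\xi_w\le1$. For $|w|\le k$ this gives

$$Z[w;(c\pm\varphi/\Lambda)^k]\le(\nu_w+\xi_w)e^{\delta/8}\le\nu_w+\xi_w+\delta/4.$$

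Expand the left side using the symmetry of $Z$. The constant term is $\nu_w$. Also $\binom kj\Lambda^{-j}\le8^{-j}/j!$, with equality at $j=1$. Choosing the sign to match $Z[w;\varphi]$ yields

$$|Z[w;\varphi]|\le8\xi_w+2\delta+\sum_{j=2}^k\frac{8^{1-j}}{j!}\,|Z[w;\varphi^j]|. \tag{6}$$

The vector $\varphi$ is supported on $W$, and its entries have magnitude at most $1/|I|$. Hence

$$|Z[w;\varphi^j]|\le|I|^{1-j}\sum_{w'\in W^{j-1}}|Z[ww';\varphi]|.$$

For $0\le q<2k$ let $m_q=(4|I|)^{-q}\sum_{w\in W^q}|Z[w;\varphi]|$, and let $m=\max_qm_q$. Summing (6) gives, for $q\le k$,

$$m_q\le8X_q+2\delta+\sum_{j=2}^k\frac{2^{1-j}}{j!}\,m_{q+j-1}\le8X_q+2\delta+\frac m2. \tag{7}$$

For longer words, we have $\nu_w\le1$ whenever $k\le|w|\le2k$. To see this, use (3) for the first $k$ letters, bound each remaining $e_{w_i}$ by its port row, and fill the other slots with $c$. It follows that $|Z[w;\varphi]|\le2$ for $k<|w|<2k$. So $m_q\le2^{1-q}\le2^{-k}$ for $q>k$.

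Wherever the maximum $m$ is attained, this bound and (7) give

$$m_0\le m\le16\sum_qX_q+4\delta+2^{-k}.$$

Finally, $m_0=|\sum_{w\in W}\varphi_w\nu_w|$ and $x_w-\nu_w=\xi_w-\xi'_w$. By (5),

$$|\varphi_p\cdot x|\le m_0+4X_1+\frac1{|I|}\sum_{w\in W}\xi'_w\le\mathrm{def}'+4\delta+2^{-k}.\qquad∎$$

## Appendix B. Proof of Theorem 3.6

A *$T$-block* is a gadget with $n=2^T$ input ports and $n$ output ports, each indexed by $\{0,1\}^T$. Its *error* is $\mathbb E[\mathrm{pen}(s^+(u))+\mathrm{leak}(s^-(u))]$. We keep $\sigma=1/(4\ell)$ throughout.

**The base block.** Let $T=1$, and denote the input and output signals by $s_{\rm in}$ and $s_{\rm out}$. For $i\in\{0,1\}$, expand $L_i=(s_{\rm out}-Hs_{\rm in})_i$ in the port variables. Collect the positive and negative terms to write $L_i=P_i-Q_i$. Both $P_i$ and $Q_i$ are at most $\gamma=1+\sqrt2$.

Add a variable $h_i$ and the rows $(P_i+h_i)/\gamma\le1$ and $(Q_i+h_i)/\gamma\le1$, each of weight $\gamma/4$. Port rows have weight zero. The size is 18 and the cost is $\gamma$. Moreover,

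$$\mathrm{def}\ge\tfrac14(|L_0|+|L_1|),$$

with equality when $h_i=\gamma-\max(P_i,Q_i)$.

If no entry of $u$ or $Hu$ is clipped, then $\mathrm{pen}(s^+)=0$. In that case $\varphi_{s^-}\cdot z=-\frac14\sum_i(Hu)_iL_i$, so $\mathrm{leak}(s^-)=0$ too. Otherwise their sum is at most $\gamma+1\le4$. A union bound shows that the error is at most $32e^{-1/(2\sigma^2)}=32e^{-8\ell^2}$.

**Composition.** From a $T$-block we build an $RT$-block. Take levels $0,\dots,R$ of ports, each indexed by $(\{0,1\}^T)^R$. A *line* in direction $q$ is obtained by fixing all coordinates except the $q$-th. For each such line, place a copy of the block between levels $q-1$ and $q$, with its weights multiplied by $n^{1-R}$. Levels $0$ and $R$ are the new ports. The cost is multiplied by $R$, and the size by at most $Rn^{R-1}\le2^{2RT}$. The penalty stays finite because each copy allows all signals.

Let $u^q$ be $u$ with $H$ applied in the first $q$ directions, so that $u^R$ is the full transform. On every line, $u^{q-1}$ has law $\mathcal N(0,\sigma^2I_n)$.

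Assigning the signal $[u^q]$ to level $q$ bounds the new penalty by $n^{1-R}$ times the sum of the penalties of the copies. The forms $\varphi_{s^-}$ of the copies, multiplied by $n^{1-R}$, telescope to the new $\varphi_{s^-}$. So the same bound holds for leaks, and the error is multiplied by at most $R$.

**Recursion.** Let $R=2^\ell$. Repeat $\ell$ times: compose, then apply Theorem 3.5 with $k=6R$. This is allowed because $42R\le8k-1$. The result is a $2^{\ell^2}$-block of cost at most 42.

An upper bound $\lambda$ on $\log(\text{size})/T$ starts at 5 and becomes $30(\lambda+2R)$ in each round. So $\lambda+3R$ grows by a factor of at most 30 per round. The final value is at most $30^\ell(5+3R)\le2^{6\ell}$ for large $\ell$.

An error $\eta$ becomes at most $7R\eta+2^{-6R}$ in each round. For large $\ell$ the final error is therefore at most

$$(7R)^\ell\big(32e^{-8\ell^2}+2^{-6R}\big)\le e^{-7\ell^2}.$$

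**The objective.** Normalize with $\Lambda=43$ and put $g(p)=c+\varphi_p/86$. By (2), changing variables to $c_jz_j$ gives $g$ the stated form. Also by (2),

$$V(p^+)\ge1-\frac{\mathrm{pen}(s^+)}{43}+\frac{\mathrm{avg}\,(s^+)^2}{172},\qquad V(p^-)\le1+\frac{\mathrm{leak}(s^-)}{172}.$$

Since signals lie in $[-1,1]$, we have $|V(p)-V(p')|\le\mathrm{avg}|p-p'|/86$.

By Markov's inequality, $\mathrm{pen}(s^+)+\mathrm{leak}(s^-)\le\sigma^2/100$ with probability $1-o(1)$. Each half of $s^+$ has independent entries, whose squares have mean at least $\sigma^2-3\sigma^4$ and variance at most $3\sigma^4$. By Chebyshev's inequality, $\mathrm{avg}\,(s^+)^2\ge3\sigma^2/4$ with probability $1-o(1)$.

Put $\chi=\sigma^2/43$. On these events, the two neighborhoods in the theorem satisfy, respectively,

$$V(p)\le1+\chi\big(\tfrac1{400}+\tfrac1{100}\big)=1+\tfrac{\chi}{80}=:V_0,$$

$$V(p)\ge1+\chi\big(\tfrac3{16}-\tfrac2{100}\big)>1+\tfrac\chi6>\big(1+\tfrac\chi8\big)V_0.\qquad∎$$

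## Appendix C. Proof of Lemma 3.7

For a smooth $F:\mathbb R^{2n}\to\mathbb R$, let $\Delta(F)$ be the maximum of $\sum_{i\le n<j}|\partial_i\partial_jF|$ on $[-\frac12,\frac12]^{2n}$. We first show

$$|\mathbb EF(p^+)-\mathbb EF(p^-)|\le\Delta(F)/\sqrt n. \tag{8}$$

Let $\psi$ be a mollification of $[\cdot]/2$, so that $|\psi|,|\psi'|\le\frac12$. Put $G(u,v)=F(\psi(u),\psi(v))$. Let $v_\rho=\rho Hu+\sqrt{1-\rho^2}\,u'$, where $u'$ is an independent copy of $u$. Only the cross-covariance of $(u,v_\rho)$ depends on $\rho$, so Gaussian integration by parts gives

$$\frac{d}{d\rho}\mathbb EG(u,v_\rho)=\sigma^2\sum_{i,j}H_{ji}\,\mathbb E\,\partial_{u_i}\partial_{v_j}G(u,v_\rho).$$

Use $|H_{ji}|=n^{-1/2}$, integrate over $\rho\in(-1,1)$, and let $\psi\to[\cdot]/2$. This proves (8).

**(a) Networks.** Let $\delta=B^{-D}/100$. Replace each maximum by $\lambda^{-1}\mathrm{LSE}(\lambda\,\cdot)$, with $\lambda=(1+\ln S)/\delta$. Convolve each Lipschitz gate with a Gaussian of standard deviation $\delta/(2B)$. Every gate changes by at most $\delta$. Its gradient has $\ell_1$ norm at most $B$, and its Hessian has entrywise $\ell_1$ norm at most $\Theta=4(B^2+\ln S)/\delta$.

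By induction, a node at depth $q$, viewed as a function of the inputs, has error at most $\delta(B^q-1)$, gradient norm at most $B^q$, and Hessian norm at most $\Theta B^{2q}$. For the last claim, the chain rule gives $B\cdot\Theta B^{2q}+\Theta(B^q)^2\le\Theta B^{2q+2}$. So $f$ is within $1/100$ of a smooth $F$ with $\Delta(F)\le400B^{3D}(B^2+\ln S)$. Now apply (8).

**(b) Circuits.** Identify the circuit $f$ with its multilinear extension. Its expected output given $p$ is $F(p)=f(x)$, where $x$ repeats each $p_i$ exactly $J$ times.

Suppose all $|x_a|\le\frac12$. Draw a restriction $\pi$ that, independently for each bit $a$, leaves it free with probability $\frac12$ and sets it to $\pm1$ with probability $\frac14\pm\frac{x_a}2$. By multilinearity, $f(x+y/2)=\mathbb Ef_\pi(y)$. Hence $\partial_a\partial_{a'}f(x)=4\,\mathbb E\hat f_\pi(\{a,a'\})$ for $a\ne a'$.

Restrictions do not increase size or depth. Theorem 3.1 therefore gives $\Delta(F)\le4(\kappa_0\log S)^{2(D-1)}$, and (8) finishes the proof. ∎

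## Appendix D. Proof of Lemma 3.8

Let $Q=4N_0^2$. For each row $j$, each power of two $\delta\in[2^{-K},2^K]$, and each variable $r$, define

$$\zeta_{j\delta r}=\min\Big\{1,\ \frac1Q\Big\lfloor\frac{QC_{jr}}{\delta N_0}\Big\rfloor\Big\}.$$

Let $\delta_j$ be $d_j$ rounded up to a power of two. Consider the constraints $\sum_r\zeta_{j\delta_jr}\,x'_r\ge1$ for all $j$.

If $\mathbf x'\ge0$ satisfies them, then $\mathbf C\mathbf x'/N_0\ge\mathbf d$. So $\mathrm{cov}(\mathbf d)>5\alpha b$ forces cost above $5\alpha N_0b$.

Conversely, let $\mathbf C\mathbf x\ge\mathbf d$ and $\mathbf 1^\top\mathbf x\le b$. Put $\mathbf x'=4N_0\mathbf x+\mathbf 1$, which has cost at most $5N_0b$. A row containing a coefficient 1 is satisfied. In any other row, the left side is at least $4d_j/\delta_j-4N_0b/Q\ge1$. So the budget $5N_0b$ gives gap $\alpha$.

To obtain a 0/1 matrix, create sets $(r,q)$ and elements $(j,\delta,q')$ for $q,q'\in\mathbb Z_Q$. The set contains the element when $(q-q')\bmod Q<Q\zeta_{j\delta r}$. The element is demanded when $\delta=\delta_j$. This preserves the optimum: in one direction spread $x'_r$ evenly over its $Q$ copies, and in the other sum the constraints over $q'$. The size is at most $N_0Q+N_0^2Q\le8N_0^4$. ∎

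## Appendix E. Proof of Theorem 5.2

We use approximate counting (Stockmeyer, 1983; Ajtai & Ben-Or, 1984). For every threshold $\theta$ there is a circuit of polynomial size and absolutely bounded depth that passes when at least $2\theta$ inputs are 1 and fails when fewer than $\theta$ are. For $\theta=1$ we use an OR gate, which is exact.

Let $\beta=\alpha^{1/5}\ge\log N$ and $\tau=\lceil5t\rceil$, so that $\beta^\tau\ge N$. Reject if a demanded element lies in no set. Initially the demanded elements are *alive*. Run phases $a=\tau,\dots,0$. At the start of phase $a$, let $U_a$ be the alive elements and make every set *active*. Then, for $q=\tau,\dots,0$:

1. Deactivate each set whose number of alive elements fails the test with threshold $\beta^a$.
2. For the analysis only, add weight $\beta^{-q}$ to each active set.
3. Remove each element whose number of active sets passes the test with threshold $\beta^q$.

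Every removed element is fractionally covered. After phase $a$, active sets have no alive elements, and inactive sets have fewer than $2\beta^a$. After phase 0, no element is alive. In particular, every set meets $U_a$ in fewer than $2\beta^{a+1}$ elements, so $\mathrm{cov}(\mathbf d)\ge|U_a|/(2\beta^{a+1})$.

In step $q$ of phase $a$, each alive element lies in fewer than $2\beta^{q+1}$ active sets, and each active set has at least $\beta^a$ alive elements. The weight added is thus at most $2\beta|U_a|/\beta^a$. With $\mu=\max_a|U_a|/\beta^a$, we conclude that

$$\frac{\mu}{2\beta}\le\mathrm{cov}(\mathbf d)\le2\beta(\tau+1)^2\mu.$$

So the values of $\mu$ on the two sides of the gap problem differ by a factor of at least $\beta^3/(4(\tau+1)^2)$, which exceeds 4 for large $N$. One more round of tests on the numbers $|U_a|$ separates them. The total depth is $O(\tau^2)=O(t^2)$. ∎
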